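# When Scenario-Optimal Solutions Suffice for K-Adaptability with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

In $K$-adaptable stochastic optimization with recourse, $K$ binary solutions are prepared in advance, and the best one is completed once the data are observed. A natural heuristic takes these solutions from among those that are optimal for single scenarios. Aakash, Luedtke and Michini proved that this restriction loses nothing when only the first-stage costs are random and range over a convex set. They also showed that it can fail when the right-hand side is random.

We study when the restriction is exact for every first-stage problem, every distribution and every $K$, assuming that the recourse matrix and costs are deterministic. The recourse may be incomplete and, with rational data, mixed-integer. For a compact set of attainable costs, technology matrices and right-hand sides, we give a formula for the worst-case loss. For a deterministic technology matrix we obtain a geometric condition for exactness, which is always sufficient and is necessary for compact sets. For a product $C\times H$ of costs and right-hand sides, it asks that $C+O$ be convex for every orthant $O$ and that $H$ be gated with respect to the recourse function. For linear recourse we classify the compact gated sets with nonempty interior. They exist only if the dual feasible region is affinely isomorphic to a product of simplices and half-lines, and they are then described by max-plus convexity. Under a local mass condition, we also bound the loss of a finite sampled pool.

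**Keywords:** Stochastic integer optimization, K-adaptability, Gated sets, Max-plus convexity

## 1 Introduction

This paper concerns families of mixed-integer programs
$$\min_{x\in X} f(\omega,x),\qquad f(\omega,x)=c^\top u+\theta^\top v+\psi(h-Tu-Bv),\tag{1}$$
in which the recourse cost is
$$\psi(w)=\inf\{d^\top y:\ Wy\ge w,\ y\in Y\},\qquad w\in\mathbb R^m.\tag{2}$$
The first-stage decision $x=(u,v)$ lies in $X\subseteq\{0,1\}^p\times\{0,1\}^q$. The scenario $\omega=(c,T,h)$ ranges over a set $S$, and all other data are deterministic. Thus $u$ collects the variables whose coefficients may be random, and $v$, which may be absent, collects the others.

For a pool $Z\subseteq X$, the $K$-adaptable problem with recourse has value
$$\operatorname{val}_K(Z)=\min_{\mathcal X\subseteq Z,\ 1\le|\mathcal X|\le K}\ \mathbb E\Big[\min_{x\in\mathcal X}f(\omega,x)\Big].\tag{3}$$
Aakash et al. (2026) introduced this model with $Z=X$. Their scenario-based heuristic solves (1) for $L$ sampled scenarios and uses the resulting solutions as the pool $Q$. It can therefore reach only
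$$X^*=\{x\in X:\ x\text{ is optimal in (1) for some }\omega\in S\}.$$
Their Theorem 1 treats continuous recourse. It states that if only $c$ is random and its attainable values form a convex set, then every minimum-cardinality optimal candidate set lies in $X^*$. Their Proposition 1 shows that the conclusion can fail when $h$ is random, even if it ranges over a triangle.

We call $S$ *exact* if the conclusion of their theorem holds for all $q,X,\theta,B,K$ and all distributions on $S$, subject to the standing assumptions of Section 2.1. Our aim is to identify the exact sets.

*Related literature.* Finite adaptability originates with Bertsimas and Caramanis (2010). Its stochastic versions are due to Buchheim and Prünte (2019) and Malaguti et al. (2022), and pools of single-scenario solutions appear in Ahmed (2013).

For $K=1$, several authors ask whether one scenario can replace a distribution. Bengio et al. (2019) conjectured this for stochastic integer programs. Homem-de-Mello et al. (2024) established it, under mild assumptions, for continuous problems with fixed recourse and costs, with a scenario that may lie outside the support. Schutte et al. (2025) relate failure to scenario-wise dominance. Er and Liu (2025) characterize the newsvendor networks that always admit such a point forecast. Our question differs in that the scenario must belong to a prescribed set, and this set is the object to be characterized.

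Gates were introduced in location theory by Goldman and Witzgall (1970); see also Dress and Scharlau (1987). Projections onto max-plus convex sets were studied by Cohen et al. (2004) and Develin and Sturmfels (2004). Comăneci and Joswig (2022) and Comăneci (2023) connect max-plus convexity with location problems for asymmetric distances.

*Our contributions.* All results assume that $d$ and $W$ are deterministic.

In Section 3.1 we define a quantity $\Gamma(S)$ that bounds $\operatorname{val}_K(X^*)-\operatorname{val}_K(X)$ when $c$, $T$ and $h$ are all random. For compact $S$ the bound is best possible, and $S$ is exact if and only if $\Gamma(S)=0$ (Theorem 1).

In Section 3.2 we fix $T$ and give a geometric condition on the pairs $(c,h)$. It is sufficient for exactness, and necessary when $S$ is compact (Theorem 2). This contains the theorem of Aakash et al. and extends it to nonconvex and finite cost sets, random right-hand sides and integer recourse.

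In Section 3.3 we classify, for linear recourse, the compact full-dimensional sets of right-hand sides that satisfy the condition (Theorem 3). They are boxes for simple recourse, sets closed under componentwise maxima when there is no recourse, and max-plus convex sets, in suitable coordinates, for the recourse in the counterexample of Aakash et al. If the dual feasible region is not affinely a product of simplices and half-lines, there are none.

In Section 3.4 we replace $X^*$ by the sampled pool $Q$. Under a local mass condition, the additional expected loss has a bound that depends on neither $K$ nor $X$.

*Notation.* We write $[N]=\{1,\dots,N\}$ and $\mathbf 1$ for the all-ones vector. Maxima, minima and positive parts of vectors are componentwise. Decorations carry over to components, so that $\hat\omega=(\hat c,\hat T,\hat h)$. An *orthant* is a set
$$O(\bar u)=\{z\in\mathbb R^p:\ z_j\le0\text{ if }\bar u_j=1,\ z_j\ge 0\text{ if }\bar u_j=0\},\qquad \bar u\in\{0,1\}^p.$$

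## 2 Formulations

### 2.1 Instances

The set $Y$ in (2) is a product of copies of $\mathbb R$, $\mathbb R_+$, $\mathbb Z$ and $\mathbb Z_+$. The recourse is *linear* if no factor is discrete. Otherwise we require $W$ and $d$ to be rational. We assume that the linear relaxation of (2) is dual feasible, so that $\psi(w)\ge\eta^\top w$ for some $\eta$ and all $w$. We allow $\psi(w)=+\infty$.

The function $\psi$ is nondecreasing and subadditive, and $\psi(0)=0$, because $Y$ contains $0$ and is closed under addition. It is also lower semicontinuous (Meyer 1975). Indeed, in the linear case it is polyhedral. In the mixed-integer case consider the set
$$\{(Wy-s,\ d^\top y+s_0):\ y\in Y,\ s\ge0,\ s_0\ge0\}.$$
Splitting the continuous variables into integer and fractional parts writes it as the sum of a subset of a lattice and a compact set. It is therefore closed, and it is the epigraph of $\psi$.

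Fix $\psi$ and a nonempty set $S$. A *distribution on $S$* is the law of an integrable random vector with values in $S$. An *instance* consists of $q,X,\theta,B,K$ and a distribution on $S$, such that (1) is feasible for every $\omega\in S$ and $\operatorname{val}_K(X)<\infty$. The model of Aakash et al. with deterministic $d$ and $W$ is the case $q=0$, $Y=\mathbb R^n$.

### 2.2 The defect of a scenario

For $u\in\{0,1\}^p$ put
$$\Delta_u(\hat\omega,\omega)=(c-\hat c)^\top u+\psi\big(h-\hat h-(T-\hat T)u\big).$$
By subadditivity,
$$f(\omega,x)\le f(\hat\omega,x)+\Delta_u(\hat\omega,\omega)\qquad\text{for every }x=(u,v).\tag{4}$$

A *configuration* is a triple $\kappa=(\bar u,t,\mu)$, where $\bar u\in\{0,1\}^p$, $t\in\mathbb R^m$, and $\mu$ is a distribution on $S$ under which
$$f_\kappa(\omega)=c^\top\bar u+\psi(h-T\bar u-t)$$
has finite expectation. It describes one candidate $(\bar u,\bar v)$ with $B\bar v=t$, together with the scenarios that this candidate serves. The *defect* of $\hat\omega\in S$ is
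$$\gamma_\kappa(\hat\omega)=f_\kappa(\hat\omega)-\mathbb E_\mu f_\kappa(\omega)+\max_{u\in\{0,1\}^p}\mathbb E_\mu\Delta_u(\hat\omega,\omega).\tag{5}$$
Since $f_\kappa(\omega)\le f_\kappa(\hat\omega)+\Delta_{\bar u}(\hat\omega,\omega)$, the defect lies in $[0,+\infty]$. Finally, let
$$\Gamma(S)=\sup_\kappa\ \inf_{\hat\omega\in S}\gamma_\kappa(\hat\omega).$$
This quantity depends only on $S$ and $\psi$.

### 2.3 Gates

Let $H\subseteq\mathbb R^m$ be nonempty. A point $g\in H$ is a *gate* of $\tau\in\mathbb R^m$ in $H$ if
$$\psi(h-\tau)=\psi(h-g)+\psi(g-\tau)\qquad\text{for all }h\in H.\tag{6}$$
In words, any right-hand side in $H$ can be reached from $\tau$ through $g$ at no extra recourse cost. The set $H$ is *gated* if every $\tau$ has a gate.

The inequality "$\le$" in (6) always holds. Hence (6) is a restriction only for $h$ in
$$H_\tau=\{h\in H:\psi(h-\tau)<\infty\}.$$

## 3 Exactness of the scenario-based heuristic

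### 3.1 Worst-case loss

We use the partition argument of Aakash et al. (2026). Let $\{x^i:i\in I\}$, with $x^i=(u^i,v^i)$, be an optimal candidate set of minimum cardinality. Assign each scenario to the first candidate that is best for it, and let $\pi_i$ be the probability of being assigned to $x^i$. Then $\pi_i>0$, since otherwise $x^i$ could be deleted.

Let $\mu_i$ be the corresponding conditional distribution. As the optimal value is finite, $\kappa_i=(u^i,Bv^i,\mu_i)$ is a configuration.

**Lemma 1.** *Let $\omega^i\in S$ for $i\in I$.*

*(i) If $\hat x^i$ minimizes $f(\omega^i,\cdot)$ over $X$ for each $i$, then $\{\hat x^i:i\in I\}$ has expected cost at most $\operatorname{val}_K(X)+\sum_i\pi_i\gamma_{\kappa_i}(\omega^i)$.*

*(ii) If $\gamma_{\kappa_i}(\omega^i)=0$, then $x^i$ minimizes $f(\omega^i,\cdot)$ over $X$.*

*Proof.* We may assume that the defects in question are finite, and then so is $f(\omega^i,x^i)$. The functions $f(\cdot,x^i)$ and $f_{\kappa_i}$ differ by a constant. Taking expectations in (4) and using (5), we obtain for every $x\in X$
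$$\mathbb E_{\mu_i}f(\omega,x)-\mathbb E_{\mu_i}f(\omega,x^i)\le f(\omega^i,x)-f(\omega^i,x^i)+\gamma_{\kappa_i}(\omega^i).\tag{7}$$
For (i), put $x=\hat x^i$, so that the right side is at most $\gamma_{\kappa_i}(\omega^i)$. Serve the scenarios assigned to $x^i$ by $\hat x^i$, and sum with weights $\pi_i$.

For (ii), the left side of (7) is nonnegative, since otherwise replacing $x^i$ by $x$ would improve an optimal candidate set. Hence $f(\omega^i,x)\ge f(\omega^i,x^i)$. ∎

The next proposition shows that a positive defect can always be exploited. Its proof is a construction, given in Appendix A.

**Proposition 1.** *Let $S$ be compact, let $\kappa=(\bar u,t,\mu)$ be a configuration, and let $0\le\beta<\inf_{\hat\omega\in S}\gamma_\kappa(\hat\omega)$. There are an instance with $K=1$ and distribution $\mu$, and a solution $\bar x\in X\setminus X^*$, such that*
$$\mathbb E f(\omega,x)>\mathbb Ef(\omega,\bar x)+\beta\qquad\text{for every }x\in X\setminus\{\bar x\}.$$

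**Theorem 1.** *(a) Every instance satisfies $\operatorname{val}_K(X^*)\le\operatorname{val}_K(X)+\Gamma(S)$.*

*(b) Let $S$ be compact. Then the supremum of $\operatorname{val}_K(X^*)-\operatorname{val}_K(X)$ over all instances equals $\Gamma(S)$, and so does the supremum over instances with $K=1$. Moreover, $S$ is exact if and only if $\Gamma(S)=0$.*

*Proof of Theorem 1.* For (a), assume $\Gamma(S)<\infty$. Choose $\omega^i$ with $\gamma_{\kappa_i}(\omega^i)\le\Gamma(S)+\varepsilon$, apply Lemma 1(i), and let $\varepsilon\downarrow0$.

For (b), note that $f_\kappa$ and $\Delta_u$ are lower semicontinuous and bounded below on $S$ and $S\times S$, respectively. By Fatou's lemma $\gamma_\kappa$ is lower semicontinuous, so its infimum over $S$ is attained. If $\Gamma(S)=0$, every configuration therefore has a scenario of defect zero, and Lemma 1(ii) gives exactness.

If $0\le\beta<\Gamma(S)$, Proposition 1 provides an instance with $\operatorname{val}_1(X^*)>\operatorname{val}_1(X)+\beta$ whose unique optimal solution lies outside $X^*$. Together with (a), this proves the remaining claims. ∎

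### 3.2 Random costs and right-hand sides

Suppose now that $T$ is deterministic, and regard $S$ as a set of pairs $(c,h)$. Let $H$ be its projection onto the right-hand sides, and put
$$C_\tau=\{c:\ (c,h)\in S\text{ for some }h\in H_\tau\}.$$
We consider the following condition.

> **(G)** For every $\tau\in\mathbb R^m$, every $\bar c\in\operatorname{conv}C_\tau$ and every orthant $O$, there is $(\hat c,g)\in S$ such that $\hat c\in\bar c+O$ and $g$ is a gate of $\tau$ in $H$.

**Theorem 2.** *Let $T$ be deterministic. If (G) holds, then $\Gamma(S)=0$ and, in every instance, every minimum-cardinality optimal candidate set is contained in $X^*$. Conversely, if $S$ is compact and exact, then (G) holds.*

*Proof of Theorem 2.* For a configuration $\kappa=(\bar u,t,\mu)$, put $\tau=t+T\bar u$ and $\bar c=\mathbb E_\mu c$. Then (5) becomes
$$\gamma_\kappa(\hat c,\hat h)=\max_{u\in\{0,1\}^p}(\bar c-\hat c)^\top(u-\bar u)+\mathbb E_\mu\big[\psi(h-\hat h)+\psi(\hat h-\tau)-\psi(h-\tau)\big].\tag{8}$$
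Both terms are nonnegative. The first equals $\sum_j\big((1-2\bar u_j)(\bar c_j-\hat c_j)\big)^+$, so it vanishes exactly when $\hat c\in\bar c+O(\bar u)$. The second vanishes exactly when the equation in (6), with $g=\hat h$, holds for $\mu$-almost every $h$.

Assume (G). Since $\mathbb E_\mu f_\kappa$ is finite, $c\in C_\tau$ almost surely. The mean of an integrable random vector with values in a convex subset of $\mathbb R^p$ belongs to that subset, so $\bar c\in\operatorname{conv}C_\tau$. Condition (G) with $O=O(\bar u)$ now gives a scenario of defect zero. Hence $\Gamma(S)=0$, and Lemma 1(ii) gives exactness.

Conversely, let $S$ be compact and exact. By Theorem 1 and its proof, every configuration has a scenario of defect zero. Fix $\tau$, $\bar c\in\operatorname{conv}C_\tau$ and $O=O(\bar u)$. For $h\in H_\tau$ define the compact set
$$\mathcal G(h)=\{(\hat c,\hat h)\in S:\ \hat c\in\bar c+O,\ \ \psi(h-\hat h)+\psi(\hat h-\tau)\le\psi(h-\tau)\}.$$
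Any point common to all these sets satisfies the requirement in (G). It thus suffices to show that any finitely many of them, say $\mathcal G(h^1),\dots,\mathcal G(h^N)$, intersect.

Let $\mu_0$ be a finitely supported distribution on $\{(c,h)\in S:h\in H_\tau\}$ with mean cost $\bar c$. Let $\mu_1$ be another finitely supported distribution on this set that gives positive mass to each right-hand side $h^1,\dots,h^N$. For $0<\varepsilon<1$ put $\mu_\varepsilon=(1-\varepsilon)\mu_0+\varepsilon\mu_1$. Choose a scenario $(\hat c_\varepsilon,\hat h_\varepsilon)$ of defect zero for $(\bar u,\tau-T\bar u,\mu_\varepsilon)$.

By (8), $\hat c_\varepsilon\in\mathbb E_{\mu_\varepsilon}c+O$, and $\hat h_\varepsilon$ satisfies the inequality defining each $\mathcal G(h^i)$. By lower semicontinuity, any limit point as $\varepsilon\downarrow0$ lies in all $N$ sets. ∎

**Corollary 1.** *Let $T$ be deterministic and $S=C\times H$. If $C+O$ is convex for every orthant $O$ and $H$ is gated, then $S$ is exact. If $S$ is compact, both conditions are also necessary.*

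*Proof.* We have $C_\tau=C$ whenever $H_\tau\neq\emptyset$, which is the case for $\tau\in H$. So (G) says that $H$ is gated and that $\operatorname{conv}C\subseteq C-O$ for every $O$. The inclusion holds if and only if $C-O$ is convex, and $-O$ ranges over all orthants. ∎

A singleton $H$ is gated, so convex $C$ gives Theorem 1 of Aakash et al. (2026). The condition on $C$ is strictly weaker than convexity. For example, it holds for every Cartesian product of subsets of $\mathbb R$, and thus for independent costs with finite supports.

Lemma 1 involves only the configurations that occur in a given instance. This yields a sufficient condition for random $T$.

**Corollary 2.** *Let $S=C\times\mathcal T\times H$, where $C+O$ is convex for every orthant $O$ and $\mathcal T$ is a product of compact subsets of $\mathbb R$, one for each matrix entry. Let $T^u\in\mathcal T$ have its largest possible entries in the columns with $u_j=1$ and its smallest in the other columns. Consider an instance in which $T^uu+Bv\in H$ for every $(u,v)\in X$. Then every minimum-cardinality optimal candidate set lies in $X^*$.*

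*Proof.* Let $\kappa=(\bar u,B\bar v,\mu)$ with $(\bar u,\bar v)\in X$, and let $\bar c=\mathbb E_\mu c$. Choose $\hat c\in C\cap(\bar c+O(\bar u))$, $\hat T=T^{\bar u}$ and $\hat h=\hat T\bar u+B\bar v$. Then $f_\kappa(\hat\omega)=\hat c^\top\bar u$.

For all $T\in\mathcal T$ and all binary $u$ we have $(T-\hat T)(u-\bar u)\ge0$, and so
$$h-\hat h-(T-\hat T)u\le h-T\bar u-B\bar v.$$
Monotonicity of $\psi$ gives $\gamma_\kappa(\hat\omega)\le\max_u(\bar c-\hat c)^\top(u-\bar u)=0$. Apply Lemma 1(ii). ∎

Two ingredients here are borrowed. Extreme scenarios that favor a given binary solution are standard in interval optimization (Yaman et al. 2001). The choice of a right-hand side that the solution meets exactly goes back, as far as we know, to Homem-de-Mello et al. (2024).

### 3.3 Gated sets for linear recourse

Let the recourse be linear. By duality, $\psi$ is the support function of the dual feasible region $D\subseteq\mathbb R^m_+$. Let $k=\dim D$. If $k=0$, then $\psi$ is linear and every set is gated, so we assume $k\ge1$.

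Write $D=\eta_0+P^\top\Xi$, where $P\in\mathbb R^{k\times m}$ has rank $k$ and $\Xi\subseteq\mathbb R^k$ is a full-dimensional polyhedron containing no line. With $\chi$ the support function of $\Xi$, we have
$$\psi(w)=\eta_0^\top w+\chi(Pw).$$
The linear term cancels in (6). Hence $H$ is gated for $\psi$ if and only if $PH$ is gated for $\chi$. We call $H$ *full* if $PH$ has nonempty interior in $\mathbb R^k$. This does not depend on the choice of $P$, and it holds whenever $H$ has nonempty interior.

The recourse has *block form* if $\eta_0$ and $P$ can be chosen so that
$$\Xi=\Big\{\xi\in\mathbb R_+^k:\ \sum_{j\in J_l}\xi_j\le1\text{ for all }l\in[s]\Big\}\tag{9}$$
for a partition $J_0,J_1,\dots,J_s$ of $[k]$. We allow $J_0=\emptyset$ or $s=0$. Equivalently, $D$ is affinely isomorphic to a product of simplices and half-lines.

Write $z^l$ for the subvector of $z$ indexed by $J_l$. In block form $\chi=\sum_{l=0}^s\chi_l$, where
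$$\chi_0(z)=\begin{cases}0&\text{if }z^0\le0,\\+\infty&\text{otherwise,}\end{cases}\qquad \chi_l(z)=\min\{\lambda\ge0:\ z^l\le\lambda\mathbf 1\}\quad(l\in[s]).$$
So the rows in $J_0$ are hard constraints, and each other block pays for its largest violation.

A set $G\subseteq\mathbb R^k$ is *block max-plus convex* if it contains the point $z$ given by
$$z^0=\max\{a^0,b^0\},\qquad z^l=\max\{a^l-\alpha_l\mathbf 1,\ b^l-\beta_l\mathbf 1\}\quad(l\in[s])\tag{10}$$
whenever $a,b\in G$ and $\alpha,\beta\in\mathbb R^s_+$ satisfy $\min\{\alpha,\beta\}=0$. For $s=1$ and $J_0=\emptyset$ this is ordinary max-plus convexity.

**Theorem 3.** *Let the recourse be linear, and let $H$ be nonempty and compact.*

*(a) If $H$ is full and gated, then the recourse has block form.*

*(b) If the recourse has block form, with matrix $P$, then $H$ is gated if and only if $PH$ is block max-plus convex.*

Let $n_j^\top\xi\le\rho_j$, $j\in[N]$, be the facet inequalities of $\Xi$, one for each facet. Part (a) rests on the following lemma.

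**Lemma 2.** *Let $G\subseteq\mathbb R^k$ be compact, gated for $\chi$, and have nonempty interior. For every $\nu\neq0$ there is $w\in\mathbb R^k$ such that $\nu^\top w>0$, and $n_j^\top w>0$ for at most one $j$.*

*Proof.* We first find a ball in $G$ that touches the boundary from a suitable direction. Take a closed Euclidean ball with center $o$ and radius $r>0$ inside $\operatorname{int}G$. Rescale $\nu$ by a positive factor so that $o-\nu\notin G$. For $\lambda\in[0,1]$, let $\mathcal B_\lambda$ be the closed ball with center $o-\lambda\nu$ and radius $r(1-\lambda/2)$.

There is a smallest $\lambda^*$ for which $\mathcal B_{\lambda^*}\not\subseteq\operatorname{int}G$, and $\lambda^*>0$. Since $G$ is closed, $\mathcal B_{\lambda^*}\subseteq G$. So this ball contains a boundary point $z$ of $G$. The function
$$\lambda\mapsto\|z-o+\lambda\nu\|-r(1-\lambda/2)$$
is positive on $[0,\lambda^*)$ and zero at $\lambda^*$. Its derivative at $\lambda^*$ is therefore nonpositive. With $w=o-\lambda^*\nu-z\neq0$, this reads $-\nu^\top w/\|w\|+r/2\le0$. Hence $\nu^\top w>0$.

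Suppose that $n_i^\top w>0$ and $n_j^\top w>0$ for some $i\ne j$. For small $\delta>0$, both $z+\delta n_i$ and $z+\delta n_j$ lie in the interior of $\mathcal B_{\lambda^*}$. Since $z$ is a boundary point of $G$, there is $\tau\notin G$ near $z$ such that $\tau+\delta n_i$ and $\tau+\delta n_j$ belong to $G$. Let $g$ be a gate of $\tau$ in $G$, and note that $g\ne\tau$.

Put $a=\tau+\delta n_j$, and let $\xi$ be any point of the $j$th facet of $\Xi$. Then
$$\chi(a-\tau)=\xi^\top(a-g)+\xi^\top(g-\tau)\le\chi(a-g)+\chi(g-\tau)=\chi(a-\tau)<\infty.$$
It follows that $\xi^\top(g-\tau)=\chi(g-\tau)$. The same argument applies to the $i$th facet. Two distinct facets of $\Xi$ then lie in one hyperplane, which is impossible. ∎

*Proof of Theorem 3.* Put $G=PH$.

(a) Let $\Lambda=\{\lambda\in\mathbb R^N:\sum_j\lambda_jn_j=0\}$. We claim that $\lambda\in\Lambda$ implies $\lambda^+\in\Lambda$. Consider
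$$\nu=\sum_j\lambda_j^+n_j=\sum_j(-\lambda_j)^+n_j.$$
If $\nu\ne0$, take $w$ from Lemma 2. The first sum shows that $n_i^\top w>0$ for some $i$ with $\lambda_i>0$. The second shows that $n_j^\top w>0$ for some $j$ with $\lambda_j<0$. This contradicts the lemma, so $\nu=0$ and the claim holds.

Like any subspace of $\mathbb R^N$, $\Lambda$ is spanned by its nonzero vectors of minimal support, and each such vector is determined by its support up to scaling. By the claim, these vectors can be taken nonnegative. For two of them, $\min\{\lambda,\lambda'\}=\lambda-(\lambda-\lambda')^+$ lies in $\Lambda$, so their supports are equal or disjoint. Thus $\Lambda$ has a basis $\lambda^1,\dots,\lambda^s$ of nonnegative vectors with disjoint supports $I_1,\dots,I_s$. Each support has at least two elements, because $n_j\ne0$.

Since $\Xi$ contains no line, the vectors $n_j$ span $\mathbb R^k$. The slack map $\xi\mapsto(\rho_j-n_j^\top\xi)_{j\in[N]}$ is therefore an affine bijection from $\mathbb R^k$ onto $\rho+\Lambda^\perp$. It carries $\Xi$ onto
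$$\Big\{\sigma\in\mathbb R^N_+:\ \sum_{j\in I_l}\lambda^l_j\sigma_j=(\lambda^l)^\top\rho\ \text{ for all }l\in[s]\Big\}.$$
Each $(\lambda^l)^\top\rho$ is positive, since an interior point of $\Xi$ has positive slacks. Rescaling the coordinates and eliminating one coordinate from each $I_l$ gives (9).

(b) Suppose that $G$ is gated. Let $z$ be given by (10), and let $g$ be its gate. We have
$$\chi_0(a-z)=\chi_0(b-z)=0,\qquad \chi_l(a-z)\le\alpha_l,\qquad \chi_l(b-z)\le\beta_l.$$
These values are finite and each $\chi_l$ is subadditive. So the gate equations for $a$ and $b$ hold for each $l\in\{0,\dots,s\}$ separately.

All $\chi_l$ are nonnegative and $\min\{\alpha_l,\beta_l\}=0$. Hence $\chi_l(g-z)=0$ for every $l$, which means $g\le z$. The same equations give $\chi_0(a-g)=\chi_0(b-g)=0$, $\chi_l(a-g)\le\alpha_l$ and $\chi_l(b-g)\le\beta_l$, which means $g\ge z$. Thus $z=g\in G$.

Conversely, suppose that $G$ is block max-plus convex. Fix $\tau$, and let $G_\tau=\{a\in G:a^0\le\tau^0\}$. If this set is empty, every point of $G$ is a gate. Otherwise, for $g,a\in G_\tau$ write $g\preceq a$ if
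$$\chi(a-g)+\chi(g-\tau)\le\chi(a-\tau).$$
Subadditivity makes this relation transitive. Given $a,b\in G_\tau$, put
$$m_l=\min\{\chi_l(a-\tau),\chi_l(b-\tau)\},\qquad\alpha_l=\chi_l(a-\tau)-m_l,\qquad\beta_l=\chi_l(b-\tau)-m_l.$$
The point $z$ in (10) lies in $G_\tau$ and satisfies $z^l\le\tau^l+m_l\mathbf 1$ for $l\in[s]$. Hence $\chi_0(a-z)=0$ and
$$\chi_l(a-z)+\chi_l(z-\tau)\le\alpha_l+m_l=\chi_l(a-\tau).$$
So $z\preceq a$, and likewise $z\preceq b$.

By induction, every finite subset of $G_\tau$ has a common lower bound. The sets $\{g\in G_\tau:g\preceq a\}$ are compact, so they all share a point. This point is a gate of $\tau$. ∎

For a single block, the gate in (b) is the known max-plus projection (Cohen et al. 2004, Develin and Sturmfels 2004). The vectors $w$ in Lemma 2 resemble Demazure roots. Part (a) parallels the characterization of products of projective spaces by their roots in Nill (2006, Proposition 2.18), although that result is not used here.

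Combined with Corollary 1, Theorem 3 settles the following cases. In each of them $T$ is deterministic, $S=C\times H$ is compact, and $C$ satisfies the orthant condition.

*Simple recourse.* Let $\psi(w)=\sum_jd_jw_j^+$ with $d>0$. All blocks are singletons, and the points (10) fill the box spanned by $a$ and $b$. Thus $S$ is exact if and only if $H$ is a box. This covers the penalized multidimensional knapsack problem of Aakash et al. with deterministic weights, random profits, and capacities that range over a box.

*No recourse.* Let $\psi(w)=0$ for $w\le0$, and $\psi(w)=+\infty$ otherwise. Then $s=0$, and $S$ is exact if and only if $H$ is closed under componentwise maxima. This applies to the binary model of Malaguti et al. (2022) with a deterministic constraint matrix, and it includes finite sets $H$.

*Largest violation.* The counterexample of Aakash et al. has
$$\psi(w)=\max\{w_1,w_2,w_3\}=w_2+\max\{0,\ w_1-w_2,\ w_3-w_2\}.$$
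For this recourse, $S$ is exact if and only if the image of $H$ under $w\mapsto(w_1-w_2,\,w_3-w_2)$ is max-plus convex. In their instance the image is the triangle with vertices $(\frac{13}4,-\frac{19}4)$, $(-\frac32,-\frac32)$ and $(-\frac{19}4,\frac{13}4)$. It does not contain $(\frac{13}4,\frac{13}4)$, the maximum of two of its vertices, which explains the failure.

*Other linear recourse.* If the recourse does not have block form, then $S$ is not exact for any full $H$. An example is any recourse for which $D$ is a polygon other than a triangle or a parallelogram.

### 3.4 Finite pools

Membership in $X^*$ does not by itself mean that a solution will ever be sampled, since it may be optimal only with probability zero. Lemma 1(i) closes this gap. We again allow $T$ to be random, and define
$$\operatorname{dist}(\hat\omega,\omega)=\max_u\Delta_u(\hat\omega,\omega)+\max_u\Delta_u(\omega,\hat\omega)\ \ge\ 0.$$
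For deterministic $T$ this equals $\|c-\hat c\|_1+\psi(h-\hat h)+\psi(\hat h-h)$.

**Corollary 3.** *Consider an instance for which there are $\zeta>0$ and $e\ge1$ with*
$$\Pr\big(\operatorname{dist}(\hat\omega,\omega)\le r\big)\ge\min\{1,\zeta r^e\}\qquad\text{for all }\hat\omega\in S,\ r>0.\tag{11}$$
*Let $Q$ consist of one optimal solution of (1) for each of $L$ independent scenarios, with ties broken in any measurable way. Then*
$$\mathbb E[\operatorname{val}_K(Q)]\le\operatorname{val}_K(X)+\Gamma(S)+(\zeta L)^{-1/e}.$$
*Suppose also that $\Gamma(S)=0$, and let $\delta>0$ be such that every nonoptimal candidate set costs more than $\operatorname{val}_K(X)+\delta$. Then $\operatorname{val}_K(Q)=\operatorname{val}_K(X)$ with probability at least $1-K\exp(-\zeta L\delta^e)$.*

*Proof.* Subadditivity gives
$$f_\kappa(\omega')\le f_\kappa(\hat\omega)+\Delta_{\bar u}(\hat\omega,\omega'),\qquad\Delta_u(\omega',\omega)\le\Delta_u(\omega',\hat\omega)+\Delta_u(\hat\omega,\omega).$$
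Hence $\gamma_\kappa(\omega')\le\gamma_\kappa(\hat\omega)+\operatorname{dist}(\hat\omega,\omega')$.

Assume $\Gamma(S)<\infty$, and choose $\omega^i$ with $\gamma_{\kappa_i}(\omega^i)\le\Gamma(S)+\varepsilon$. Let $R_i$ be the distance from $\omega^i$ to the nearest sample. Lemma 1(i), applied to these nearest samples, gives
$$\operatorname{val}_K(Q)\le\operatorname{val}_K(X)+\Gamma(S)+\varepsilon+\sum_i\pi_iR_i.$$
By (11), $\Pr(R_i>r)\le\exp(-\zeta Lr^e)$. Integrating yields $\mathbb ER_i\le(\zeta L)^{-1/e}$, because Euler's gamma function is at most $1$ on $[1,2]$. Letting $\varepsilon\downarrow0$ proves the first claim.

For the second, there are finitely many candidate sets. So we can take $\varepsilon$ small enough that every nonoptimal one costs more than $\operatorname{val}_K(X)+\delta+\varepsilon$. The pool then contains an optimal set whenever all $R_i\le\delta$, and a union bound finishes the proof. ∎

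Condition (11) holds, for example, when the recourse is linear with $\psi$ finite, $S$ is compact and convex of dimension $e\geq1$, and the distribution has a density on $S$ that is bounded away from zero.

## 4 Conclusion and future work

For deterministic recourse matrix and costs and a compact scenario set, we have determined the worst-case loss from using only scenario-optimal solutions. When the technology matrix is deterministic too, exactness is governed by an orthant condition on the costs and by gates for the right-hand sides.

The necessity statements concern guarantees that hold for all first-stage problems. A particular instance can be solved within $X^*$ even when $S$ is not exact. We have not treated random $d$ or $W$. We also leave open an explicit classification of gated sets for integer recourse, and of gated sets that are not full when the recourse lacks block form.

## Appendix A: Proof of Proposition 1: realizing the defect

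To each scenario we attach a competitor that beats $\bar x$ near that scenario but is worse by more than $\beta$ on average. Compactness then reduces the competitors to finitely many.

### A.1 The instance

Let $V=\mathbb E_\mu f_\kappa(\omega)$, and fix $\hat\omega\in S$. Let $\hat u$ attain the maximum in (5), and let $M\in(-\infty,+\infty]$ be the maximum value. Since $\gamma_\kappa(\hat\omega)>\beta$, there is a real number $\ell$ with
$$V+\beta-M<\ell<f_\kappa(\hat\omega).\tag{12}$$
This remains true if $M$ or $f_\kappa(\hat\omega)$ is infinite. For $\delta>0$ define
$$F_\delta(\omega)=\ell+(c-\hat c)^\top\hat u+\psi\big(h-\hat h-(T-\hat T)\hat u-\delta\mathbf 1\big).$$
Because $\psi$ is nondecreasing and lower semicontinuous, $F_\delta(\omega)$ increases to $\ell+\Delta_{\hat u}(\hat\omega,\omega)$ as $\delta\downarrow0$. Each $F_\delta$ is bounded below on $S$. By monotone convergence and (12), we can fix $\delta>0$ such that
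$$\mathbb E_\mu F_\delta(\omega)>V+\beta.\tag{13}$$
The set
$$U(\hat\omega)=\big\{\omega\in S:\ h-\hat h-(T-\hat T)\hat u<\delta\mathbf 1,\ \ \ell+(c-\hat c)^\top\hat u<f_\kappa(\omega)\big\}$$
is relatively open in $S$, since $f_\kappa$ is lower semicontinuous. It contains $\hat\omega$ by (12). On this set the argument of $\psi$ in $F_\delta$ is negative, so
$$F_\delta(\omega)\le\ell+(c-\hat c)^\top\hat u<f_\kappa(\omega).\tag{14}$$

Choose $\omega^1,\dots,\omega^N$ such that the sets $U(\omega^i)$ cover $S$. Denote the associated objects by $u^i,\ell_i,\delta_i$ and $F^i$. Let $q=N+1$, let $e^0,\dots,e^N$ be the unit vectors of $\mathbb R^q$, and set
$$\bar x=(\bar u,e^0),\qquad x^i=(u^i,e^i),\qquad X=\{\bar x,x^1,\dots,x^N\}.$$
Like every subset of the binary cube, $X$ can be described by linear inequalities on binary variables. The deterministic data are
$$\theta_0=0,\qquad Be^0=t,\qquad\theta_i=\ell_i-(c^i)^\top u^i,\qquad Be^i=h^i-T^iu^i+\delta_i\mathbf 1\quad(i\in[N]).$$

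### A.2 Average and pointwise costs

*Proof of Proposition 1.* Substitution in (1) gives $f(\omega,\bar x)=f_\kappa(\omega)$ and $f(\omega,x^i)=F^i(\omega)$ for $i\in[N]$.

Every $\omega\in S$ lies in some $U(\omega^i)$. By (14), $f(\omega,x^i)$ is then finite and strictly smaller than $f(\omega,\bar x)$. Hence (1) is feasible for every scenario, and $\bar x\notin X^*$.

On the other hand, $\mathbb E_\mu f(\omega,\bar x)=V$ is finite, and (13) gives $\mathbb E_\mu f(\omega,x^i)>V+\beta$ for every $i\in[N]$. With $K=1$ and distribution $\mu$, this is the required instance. ∎

### A.3 Remarks

*Remark 1.* Suppose that only $h$ is random, the recourse is linear with $\psi$ finite, and $H$ is compact but not gated. Then *every* distribution $\mu$ with support $H$ admits a counterexample.

To see this, take $\tau$ without a gate. For each $\hat h\in H$, the integrand in (8) is continuous, nonnegative and not identically zero on $H$. So the defect of $\hat h$ is positive. Its infimum over $H$ is attained and is therefore positive too, and Proposition 1 applies with this $\mu$.
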